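# Combinatorial Dictionary Learning with Arbitrary Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for dictionary learning usually require the atoms to be dissimilar. In the occlusion model of Blum and Ravichandran, where an image is made by stacking strings on a one-dimensional canvas, this requirement is called well-structuredness. We show that when objects are drawn independently and stacked in random order, it can be dropped entirely. For any $m$ objects shorter than half of a $d$-pixel canvas, and any number of objects per image, we find in time $\mathrm{poly}(m,d,1/\epsilon)$ a weighted dictionary whose images are within total variation distance $\epsilon$ of the true ones. Different dictionaries can generate the same images, so exact recovery is impossible in general. We achieve it in polynomial time whenever the image distribution determines the weights with an inverse-polynomial margin. The main ingredient holds for objects of any shape in any dimension. When the objects cover the canvas, a variant of online EM that crops each image at random and re-estimates only the front-most object converges globally. This reduces learning to posterior inference, which we solve in one dimension by dynamic programming.

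## 1 Introduction

A dictionary explains complex data through a few reusable parts. When the parts are opaque objects in a scene, they combine by hiding one another, and the linear theory of dictionary learning does not apply. Blum and Ravichandran (2024) proposed a clean setting for this problem. Objects are strings, and an image is what remains visible after $k$ of them are stacked on a canvas.

Their learning algorithms assume that the objects are *$w$-well-structured*, meaning that no substring of length $w$ occurs twice in the dictionary. Every long enough visible fragment then identifies its source. The assumption rules out plain regions, periodic textures, shared parts, and objects that are pieces of other objects. For $k$ objects per image they also need objects of length at least $6wk$, and both the canvas size and the number of samples grow like $2^k$. They show that a worst-case version of the problem, with no assumptions, is NP-hard. It is natural to ask whether dissimilarity of the objects is what makes learning under occlusion possible.

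In this work, we show that random stacking is enough. Our approach never has to decide where a fragment came from. It uses the fact that, once the canvas is covered, putting one more object in front leaves the distribution of images unchanged. The same operation brings any wrong distribution closer to the true one, and the result of the operation is *linear* in the unknown dictionary. An online learning algorithm can therefore compete with it.

Our main contributions are:

- We learn every dictionary in polynomial time, in total variation distance, for any number of objects per image (Theorem 3.5).
- We prove global convergence of a variant of online EM on covered canvases, for any shapes and any dimension. It needs no separation or warm start, and it tolerates some adversarial images (Theorem 3.2).
- We recover arbitrary objects exactly when background is seen with inverse-polynomial probability (Theorem 3.1). For any $k$, we recover them in time polynomial in the number of samples that estimating the weights requires (Corollary 3.6).
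- We give a polynomial-time algorithm for posterior inference with arbitrary objects of different lengths (Theorem 4.1).

These results are for a random depth order, whereas the main learning theorems of Blum and Ravichandran allow an arbitrary one. Also, the dictionary we output may have more than $m$ objects when exact recovery is out of reach.

Section 2 defines the model and explains why we measure error on the image distribution. Section 3 treats learning and Section 4 treats inference. Full proofs are in the appendices.

**Related Work.** The closest work is Blum and Ravichandran (2024). Independent stacking is the *dead leaves model* of Matheron (1968), which is studied in stochastic geometry (Bordenave et al., 2006) and as a model of natural images (Lee et al., 2001). Its description as the stationary law of an overwriting chain is classical (Brown and Diaconis, 1998; Kendall and Thönnes, 1999). Pitkow (2010) gives exact likelihood formulas, and Mahncke et al. (2025) report that the resulting posterior computation is practical for about ten pixels.

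Objects are often learned from occluded images by EM or by gradient methods (Williams and Titsias, 2004; Lücke et al., 2009; Monnier et al., 2021). We know of no global convergence guarantee for these methods.

We borrow two ideas. Our update is a form of online EM (Cappé and Moulines, 2009) and is essentially the Soft-Bayes rule of Orseau et al. (2017). Lemma A.3 adapts their regret bound. The drop in relative entropy under a Markov kernel underlies contrastive divergence (Hinton, 2002) and minimum KL contraction (Lyu, 2011), and Bergamaschi (2026) uses a related quantity to learn Gibbs states. Those works apply a kernel that the learner knows. Our analysis applies the *unknown true* kernel to the learner's model, and uses random cropping to bound the full divergence by the drop.

## 2 Notation, Preliminaries, and Definitions

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. The canvas is $[d]$, the set $\Sigma$ has $c$ colors, and $b\notin\Sigma$ is the background color. For an image $x$ and a set $U$ of pixels, $x_U$ is the restriction of $x$ to $U$. For a distribution $\mu$ on images, $\mu|_U$ is its marginal on $U$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy in nats. Polynomial bounds suppress factors polynomial in $\log c$ and $\log k$.

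**Assumptions.** As in Blum and Ravichandran (2024), objects have length at most $s<d/2$. We assume nothing else about them. The learner knows $m$, $k$ and $s$.

### 2.2 Image Generation

**Definition 2.1 (Dictionary).** An *object* is a nonempty string over $\Sigma$ of length at most $s$. A *weighted dictionary* $\lambda$ is a probability distribution on objects. Unless stated otherwise, the true dictionary $\lambda^*$ is uniform on a list of $m$ objects, with repeats allowed.

**Definition 2.2 (Image).** Draw $k$ objects independently from $\lambda$, from front to back. Independently give each object $o$ a left endpoint that is uniform on $\{2-|o|,\dots,d\}$. Each pixel shows the first object that covers it, or $b$ if there is none. The law of the image is $\mu_{\lambda,k}$. We allow $k=\infty$ and write $\mu_\lambda=\mu_{\lambda,\infty}$.

This is the open room, fully random model of Blum and Ravichandran with one change: we draw objects independently, where they draw a $k$-subset.

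One draw covers any given pixel with probability

$$p(\lambda)=\sum_o \lambda_o\,\frac{|o|}{d+|o|-1}\in\Big[\frac1d,\frac13\Big].$$

We write $p=p(\lambda^*)$, and $\beta=(1-p)^k$ for the probability that a given pixel is background. A union bound over pixels gives

$$\mathrm{TV}(\mu_{\lambda,k},\mu_\lambda)\le d\,(1-p(\lambda))^k. \tag{1}$$

### 2.3 General Scenes

Our convergence theorem uses no geometry, so we state it in a more general model. The $d$ pixels may be numbered in any order.

**Definition 2.3 (Scene).** A *stamp* $\sigma$ is a coloring of a set $A(\sigma)\subseteq[d]$, and a *source* is a distribution on stamps. Fix sources $\mathcal S_1,\dots,\mathcal S_N$ and a probability vector $\lambda$ on $[N]$. A *scene* is an infinite independent sequence of pairs $(J_i,\sigma_i)$, with $J_i\sim\lambda$ and $\sigma_i\sim\mathcal S_{J_i}$. Let $p(\lambda)=\min_{y\in[d]}\mathbb P[y\in A(\sigma_1)]$. If $p(\lambda)>0$, each pixel takes its color from the first stamp that covers it, and $\mu_\lambda$ is the law of the resulting image $X$.

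Definition 2.2 with $k=\infty$ is the case in which each source is one object at a random location. A source could also be a two-dimensional object of any shape, with a random rotation or lighting.

### 2.4 Formal Statement of the Problem

**Learning:** Given independent images from $\mu_{\lambda^*,k}$, output a weighted dictionary $\hat\lambda$ with $\mathrm{TV}(\mu_{\lambda^*,k},\mu_{\hat\lambda,k})\le\epsilon$. We speak of *exact recovery* if $\hat\lambda=\lambda^*$.

**Inference:** Given sources, weights $\lambda$ and a cropped image $x\in\Sigma^n$, compute the posterior of the front source,

$$\pi_j(\lambda,x)=\mathbb P_\lambda\big[J_1=j\mid X_{[n]}=x\big].$$

If $x$ has probability zero, we set $\pi(\lambda,x)=\lambda$.

Exact recovery cannot be required in general, even for one object.

**Proposition 2.4.** *The dictionaries $\{01\}$ and $\{10\}$ generate the same distribution when $k=\infty$. For finite $k$, telling them apart with probability $9/10$ takes $\Omega(1/(d\beta))$ images.*

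*Proof.* Let $\tau_i$ be the first time that the left endpoint $i\in\{0,\dots,d\}$ is drawn. The relative order of the $\tau_i$ is uniform. Pixel $i$ shows $1$ exactly when $\tau_{i-1}<\tau_i$ under the first dictionary, and exactly when $\tau_{i-1}>\tau_i$ under the second. Reversing the order shows that the two laws agree. By (1), the laws for finite $k$ are within $2d\beta$ of each other. ∎

This image is the descent pattern of a random permutation; see Borodin et al. (2010).

## 3 Learning

We begin with the case where some background is visible, in which the objects can be recovered one length at a time. We then turn to the harder case of a covered canvas, where they may not be identifiable at all. Finally, we combine the two.

### 3.1 Learning When Background Is Visible

Suppose that the two pixels on either side of a window of length $\ell$ are background. Then every object that meets the window lies inside it. If the shorter objects are already known, we can undo their effect on the distribution of the window.

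**Algorithm 1: Recover Objects – Background Visible**

1. For $h=0,\dots,s+1$, estimate the probability that pixels $1$ and $1+h$ are both background. From these estimates, compute the number $m_\ell$ of objects of each length $\ell$ (Claim A.1).
2. For each $\ell$ with $m_\ell>0$, in increasing order:
   - Collect the windows $[2,\ell+1]$ of images in which pixels $1$ and $\ell+2$ are background.
   - Estimate the sum in (5) by painting simulated shorter objects over these windows and over blank ones.
   - Round to obtain the multiplicity of every string of length $\ell$.

**Theorem 3.1.** *Given a number $0<\beta_0\le\beta$, Algorithm 1 recovers $\lambda^*$ exactly with probability $0.99$, using time and samples $\mathrm{poly}(m,d,1/\beta_0)$.*

**Proof Outline.** The window shows the front-most object of length $\ell$ under a truncated geometric number of shorter objects. This noise operator has an explicit inverse of polynomial norm. Rounding after each length prevents errors from accumulating. Details are in Appendix A.1.

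Since $1/\beta\le(3/2)^k$, this already removes all conditions on the objects at cost $2^{O(k)}\mathrm{poly}(m,d)$. By Proposition 2.4, a polynomial dependence on $1/\beta$ is necessary for exact recovery.

### 3.2 Learning When the Canvas Is Covered

We now work with the general scenes of Definition 2.3. The algorithm crops each image, infers which source is in front, and moves a little weight toward the answer.

**Algorithm 2: Front-Object EM**

1. **Input:** $N$ sources, and integers $m$, $H\ge1+\ln N$ and $T\ge mH$.
2. Let $\eta=1/\lceil\sqrt{mT/H}\,\rceil$, and let $\lambda_1$ be uniform on $[N]$.
3. For $t=1,\dots,T$:
   - Take a new image and crop it to its first $n_t$ pixels, with $n_t$ uniform on $[d]$. Call the result $x_t$.
   - Compute a probability vector $\hat\pi_t$ with $\|\hat\pi_t-\pi(\lambda_t,x_t)\|_\infty\le 1/(NT)$.
   - For every $j$, set
   $$\lambda_{t+1,j}=\frac{\lambda_{t,j}+\eta\,\hat\pi_{t,j}+1/(NT)}{1+\eta+1/T}.$$
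4. **Return** $\hat\lambda=\lambda_\tau$, with $\tau$ uniform on $[T]$.

**Theorem 3.2.** *Let the sources be arbitrary. Let $\lambda^*$ be any probability vector on $[N]$ with at most $m$ nonzero entries and $p=p(\lambda^*)>0$. Suppose the images are drawn independently from $\mu_{\lambda^*}$, except that each one, independently with probability $\zeta<1$, is replaced by an adversary. Then Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{KL}(\mu_{\lambda^*}\,\|\,\mu_{\hat\lambda})\le\frac{d}{p\,(1-\zeta)}\left(4\sqrt{\frac{mH}{T}}+\zeta\right).$$

The adversary may use everything that has happened so far. The theorem rests on the following lemma. It says that under any wrong model, the posterior leans toward the true weights.

**Lemma 3.3.** *Let $\lambda$ have full support, let $X\sim\mu_{\lambda^*}$, and let $n$ be independent and uniform on $[d]$. Then*

$$\mathbb E\,\ln\sum_j\lambda^*_j\,\frac{\pi_j(\lambda,X_{[n]})}{\lambda_j}\;\ge\;\frac pd\,\mathrm{KL}(\mu_{\lambda^*}\,\|\,\mu_\lambda).$$

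*Proof.* Write $\mu=\mu_{\lambda^*}$ and $q=\mu_\lambda$, and let $D(U)=\mathrm{KL}(\mu|_U\,\|\,q|_U)$. Any finite sequence of stamps that is possible under $\lambda^*$ is possible under $\lambda$, so $D(U)$ is finite. By data processing, $D$ is monotone in $U$. Also $D(\emptyset)=0$.

Let $\sigma\sim\sum_j\lambda_j^*\mathcal S_j$ be a stamp from the true model, and let $q'$ be the law of $\sigma$ painted over an independent image from $q$. Deleting the first stamp of a scene leaves an independent scene with the same law. This has two consequences.

First, given $J_1=j$, an image from $q$ is a stamp from $\mathcal S_j$ painted over an independent image from $q$. Fix $W=[n]$. By Bayes' rule, for every $x$ with $q|_W(x)>0$,

$$\sum_j\lambda_j^*\,\frac{\pi_j(\lambda,x)}{\lambda_j}=\frac{q'|_W(x)}{q|_W(x)}.$$

Second, $\mu$ is the law of $\sigma$ painted over an independent image from $\mu$. On $W$, the result of painting $\sigma$ over an image $Y$ is a function of $\sigma$ and $Y_{W\setminus A(\sigma)}$. Data processing and the chain rule therefore give

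$$\mathrm{KL}(\mu|_W\,\|\,q'|_W)\le\mathbb E_\sigma\, D(W\setminus A(\sigma)).$$

For fixed $n$, the expectation in the lemma thus equals

$$D(W)-\mathrm{KL}(\mu|_W\,\|\,q'|_W)\;\ge\;\mathbb E_\sigma\big[D(W)-D(W\setminus A(\sigma))\big].$$

The bracket is always nonnegative. With probability at least $p$, the stamp covers pixel $n$, and then the bracket is at least $D([n])-D([n-1])$. Averaging over $n$, these differences telescope to $D([d])/d$. ∎

**Proof Outline for Theorem 3.2.** The quantity inside the expectation in Lemma 3.3 is the log-loss regret, in one round, of the mixture $\lambda$ against the mixture $\lambda^*$. The experts in this game change with $\lambda$, but the regret bound for our update holds for every sequence of experts. It is $4\sqrt{mHT}$, plus one for each corrupted image. See Appendix A.2.

In one dimension we can supply both a short list of sources and the inference step.

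**Theorem 3.4.** *Let $\lambda^*$ be a weighted dictionary whose nonzero weights are all at least $1/m$, and let a rational $p_0\le p(\lambda^*)$ and $\epsilon\in(0,1)$ be given. There is a polynomial-time algorithm that takes $O(md^4\epsilon^{-2}\log(md))$ images from $\mu_{\lambda^*}$ and, with probability $0.98$, outputs a weighted dictionary $\hat\lambda$ on $O(mds\log(2m))$ objects such that*

$$\mathrm{KL}(\mu_{\lambda^*}\,\|\,\mu_{\hat\lambda})\le\epsilon\qquad\text{and}\qquad p(\hat\lambda)\ge p_0.$$

**Proof Outline.** Each object is sometimes in front and unclipped, so the substrings of a few images include all the objects. We run Algorithm 2 on these candidates, with Theorem 4.1 for inference. See Appendix A.3.

**Higher dimensions.** Suppose the objects are arbitrarily colored boxes in a fixed dimension, with sides shorter than half those of the canvas, placed uniformly among the positions that meet it. The sub-boxes of $O(m\log(2m))$ images again contain all the objects with high probability, and $p\ge1/d$. By Hoeffding's inequality, polynomially many samples from the posterior give each $\hat\pi_t$. So on a covered canvas, learning reduces in polynomial time to posterior sampling.

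### 3.3 Learning with Any Number of Objects per Image

The two cases overlap. Either background is seen with inverse-polynomial probability, or our whole sample looks as if $k$ were infinite.

**Theorem 3.5 (Main theorem).** *Let $\lambda^*$ be uniform on any list of $m$ objects, let $k\in\{1,2,\dots,\infty\}$, and let $\epsilon\in(0,1)$. There is an algorithm that uses time and samples $\mathrm{poly}(m,d,1/\epsilon)$ and, with probability $9/10$, outputs a weighted dictionary $\hat\lambda$ on $O(mds\log(2m))$ objects with*

$$\mathrm{TV}(\mu_{\lambda^*,k},\,\mu_{\hat\lambda,k})\le\epsilon.$$

**Proof Outline.** We test whether background appears and then apply Theorem 3.1 or Theorem 3.4. The constraint $p(\hat\lambda)\ge p_0$ ensures that $k$ draws from the learned dictionary also cover the canvas. See Appendix A.4.

The theorem gives exact recovery whenever the images determine the weights well enough. Define the *margin*

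$$\gamma=\inf\Big\{\mathrm{TV}(\mu_{\lambda^*,k},\mu_{\lambda,k})\;:\;\lambda\text{ a weighted dictionary},\ \|\lambda-\lambda^*\|_\infty\ge\tfrac1{2m}\Big\}.$$

**Corollary 3.6.** *Given $0<\gamma_0\le\gamma$, we can recover $\lambda^*$ exactly with probability $9/10$ in time $\mathrm{poly}(m,d,1/\gamma_0)$. Conversely, consider any algorithm, efficient or not, that for every weighted dictionary estimates all weights to error less than $1/(4m)$ with probability $9/10$. It needs at least $4/(5\gamma)$ images.*

*Proof.* Apply Theorem 3.5 with $\epsilon=\gamma_0/2$. Then $\|\hat\lambda-\lambda^*\|_\infty<1/(2m)$, so rounding to multiples of $1/m$ gives $\lambda^*$.

For the converse, take any $\lambda$ in the definition of $\gamma$. No output is correct for both $\lambda$ and $\lambda^*$. If the algorithm uses $S$ images, the laws of its two inputs are therefore at distance at least $4/5$. That distance is at most $S\cdot\mathrm{TV}(\mu_{\lambda^*,k},\mu_{\lambda,k})$. ∎

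**Views and collages.** Blum and Ravichandran ask about objects that appear under different views, or with their ends cut off. Such variants need not be well-structured, but that is no obstacle here. Suppose each drawn object is independently replaced by one of $v$ equally likely variants. Then the images come from a list of $mv$ objects, and Theorem 3.5 learns their distribution without being told how the variants arise.

## 4 Inference

It remains to compute the posterior used by Algorithm 2. When objects have different lengths, a long one can disappear and reappear many times behind shorter ones. We therefore recurse on intervals instead of scanning from left to right.

**Theorem 4.1.** *Suppose the sources are given as lists of stamps with rational probabilities, and every set $A(\sigma)$ is an interval. Let $\lambda$ be rational with $p(\lambda)\ge1/d$. Then a probability vector within $\xi$ of $\pi(\lambda,x)$ in every coordinate can be computed in time polynomial in $d$, the input length and $\log(1/\xi)$.*

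**Proof Outline.** Consider the stamp that finishes covering an interval. Its visible pixels cut the interval into gaps, and every earlier stamp lies in a single gap. The gaps are thus independent subproblems, apart from the interleaving of their depths. This gives the exact likelihood for any finite number of stamps, and polynomially many stamps suffice. See Appendix B.

The same recursion finds the fewest objects that explain an image. For each maximal run $I$ of non-background pixels, take the least $r$ with $f_I(r)>0$ in the notation of Appendix B, and add the results. This extends the minimal-explanation algorithm of Blum and Ravichandran to objects of unequal lengths.

## 5 Discussion

We have shown that, under independent stacking, one-dimensional occlusion dictionaries can be learned in polynomial time with no dissimilarity assumption. On a covered canvas in any dimension, the non-convexity of the likelihood is not an obstacle. Given a list of candidates, the only computational difficulty left is inference.

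Our results have limitations. The polynomials are large, and we have not tried to optimize them. The proofs use independent draws in random depth order, so they cover neither arbitrary ordering constraints nor sampling without replacement. Theorem 3.1 rounds weights to multiples of $1/m$, so arbitrary real weights with visible background remain open.

Two further questions seem especially interesting. Can one always output a dictionary with close to $m$ objects? And can Algorithm 2 be run efficiently in two dimensions, perhaps with a weaker form of inference?

## A Proofs for Learning Algorithms

### A.1 Visible Background (Theorem 3.1)

Since $\beta_0\le\beta\le e^{-k/d}$, we have $k\le d\ln(1/\beta_0)$. Call an object together with its position a *placement*. Let $m_\ell$ be the number of list entries of length $\ell$. A placement has length $\ell$ and a given admissible left endpoint with probability

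$$a_\ell=\frac{m_\ell}{m(d+\ell-1)}.$$

For $0\le h\le s+1$, let $\theta_h$ be the probability that a placement avoids pixels $1$ and $1+h$. Both pixels are on the canvas, because $d\ge2s+1\ge s+2$. They are both background with probability $\theta_h^k$. Since $p\le1/3$, we have $\theta_h\ge1-2p\ge(1-p)^3$, and so

$$\theta_h^k\ge\beta_0^3. \tag{2}$$

**Claim A.1.** *All the $m_\ell$ can be found with probability $0.999$ in time $\mathrm{poly}(m,d,1/\beta_0)$.*

*Proof.* An object of length $\ell$ covers at least one of the two pixels from exactly $\ell+\min(\ell,h)$ positions. Hence

$$1-\theta_h=\sum_\ell a_\ell\,\big(\ell+\min(\ell,h)\big),$$

and taking second differences gives $a_\ell=\theta_{\ell-1}-2\theta_\ell+\theta_{\ell+1}$.

Let $\xi=1/(20md)$. By Hoeffding's inequality, polynomially many images estimate every $\theta_h^k$ to within $\xi\beta_0^3/2$. The map $y\mapsto y^{1/k}$ has derivative at most $2/\beta_0^3$ on $[\beta_0^3/2,1]$. By (2), we obtain every $\theta_h$ to within $\xi$. This gives $m_\ell=m(d+\ell-1)a_\ell$ to within $8md\,\xi=0.4$, and we round. ∎

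From now on, all the $a_\ell$ and $\theta_h$ are known exactly. Fix $\ell$ with $m_\ell>0$, and suppose all shorter objects have been recovered with their multiplicities. Let $I=[2,\ell+1]$, and condition on pixels $1$ and $\ell+2$ being background.

Under this conditioning the $k$ placements are still independent, and each is conditioned to avoid those two pixels. Each is therefore of one of three types:

1. It misses $I$.
2. It lies inside $I$ and has length less than $\ell$.
3. It occupies exactly $I$.

Type 3 has the known probability $\rho=a_\ell/\theta_{\ell+1}\ge1/(2md)$. Given type 3, the object has law $u$, the uniform distribution on the list entries of length $\ell$. Each shorter entry, of length $\ell'$ say, occurs at each position inside $I$ with the known probability $1/(m(d+\ell'-1)\theta_{\ell+1})$. Type 1 has the remaining probability.

Index vectors and matrices by the strings in $(\Sigma\cup\{b\})^I$, and treat distributions as row vectors. Let $B(y,y')$ be the probability that one conditioned placement has type 1 or 2 and turns $y$ into $y'$ when painted over it. The rows of $B$ sum to $1-\rho$, and we can simulate $B$. Let $\delta_b$ be the point mass on the blank string, and let $\nu$ be the conditional law of the image on $I$.

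**Claim A.2.** *For every integer $R\ge1$,*

$$(\nu-\delta_bB^k)(\mathrm{Id}-B)\sum_{r=0}^{R-1}B^{kr}=\rho u-\rho uB^{kR}. \tag{3}$$

*Proof.* Either the front-most placement of type 3 has exactly $i<k$ placements in front of it, or there is no placement of type 3. In the first case, everything behind it is hidden on $I$. So

$$\nu=\rho u\sum_{i=0}^{k-1}B^i+\delta_bB^k. \tag{4}$$

It follows that $(\nu-\delta_bB^k)(\mathrm{Id}-B)=\rho u(\mathrm{Id}-B^k)$. Multiplying by $\sum_{r<R}B^{kr}$ telescopes to (3). ∎

Take $R=\lceil2md\ln(10m)\rceil$. The vector $\rho uB^{kR}$ is nonnegative with total mass $\rho(1-\rho)^{kR}\le\rho/(10m)$. Expanding (3), the vector

$$\sum_{r=0}^{R-1}\Big(\nu B^{kr}-\nu B^{kr+1}-\delta_bB^{k(r+1)}+\delta_bB^{k(r+1)+1}\Big) \tag{5}$$

is within $\rho/(10m)$ of $\rho u$ in every coordinate.

Each of the $4R$ terms is the output law of a simple procedure. Start from a sample of $\nu$ or from the blank string. Paint the stated number of simulated placements over it, and output nothing if one of them has type 3. By (2), a sample of $\nu$ costs at most $\beta_0^{-3}$ images in expectation.

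Apply Hoeffding's inequality with a union bound over the terms and the $(c+1)^\ell$ strings. Polynomially many runs estimate every coordinate of every term to within $\rho/(40mR)$, except with probability $1/(1000s)$. Only strings produced by some run receive a nonzero estimate, so the estimates have polynomial size.

We now know $\rho u$ to within $\rho/(5m)$ in every coordinate. The multiplicity of a string $y$ is $m_\ell u(y)$, so we know it to within $1/5$ and can round it exactly. This completes the induction on $\ell$.

The total failure probability so far is at most $0.002$. Stopping after $1000$ times the bound on the expected running time adds at most $0.001$. ∎

### A.2 Global Convergence (Theorem 3.2)

Write

$$R_{t,j}=\frac{\pi_j(\lambda_t,x_t)}{\lambda_{t,j}},\qquad \bar R_t=\sum_j\lambda^*_jR_{t,j}.$$

The next lemma adapts the Soft-Bayes analysis of Orseau et al. (2017) to approximate updates and corrupted rounds.

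**Lemma A.3.** *For every sequence of images and every set $C\subseteq[T]$,*

$$\sum_{t\in C}\ln\bar R_t\le4\sqrt{mHT}+(T-|C|).$$

*Proof.* Since $\eta\le1$, the term $1/(NT)$ in the update makes up for the error in $\hat\pi_t$. Thus

$$\lambda_{t+1,j}\ge\lambda_{t,j}\,\frac{1+\eta R_{t,j}}{1+\eta+1/T}.$$

We have $\lambda_{1,j}=1/N$ and $\lambda_{T+1,j}\le1$. Multiplying over $t$ gives, for every $j$,

$$\sum_{t=1}^T\ln(1+\eta R_{t,j})\le\ln N+\eta T+1\le H+\eta T. \tag{6}$$

Let $F$ be the support of $\lambda^*$, and let $M_t=\max_{j\in F}R_{t,j}$. Using first $\ln(1+y)\ge y/(1+y)$ and then $y\ge1+\ln y$,

$$\frac1\eta\sum_{j\in F}\lambda^*_j\ln(1+\eta R_{t,j})\;\ge\;\frac{\bar R_t}{1+\eta M_t}\;\ge\;1+\ln\bar R_t-\ln(1+\eta M_t).$$

Also $\ln(1+\eta M_t)\le\sum_{j\in F}\ln(1+\eta R_{t,j})$. Hence

$$1+\ln\bar R_t\le\sum_{j\in F}\Big(\frac{\lambda^*_j}{\eta}+1\Big)\ln(1+\eta R_{t,j}).$$

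The right side is nonnegative in every round. Summing over $t\in C$ and using (6),

$$|C|+\sum_{t\in C}\ln\bar R_t\le\Big(\frac1\eta+m\Big)(H+\eta T)=T+\frac H\eta+mH+m\eta T.$$

By the choice of $\eta$, we have $H/\eta\le\sqrt{mHT}+H$ and $m\eta T\le\sqrt{mHT}$. Finally, $H+mH\le2mH\le2\sqrt{mHT}$ because $T\ge mH$. ∎

*Proof of Theorem 3.2.* Let $C$ be the set of uncorrupted rounds. Every entry of every $\lambda_t$ is at least $1/(3NT)$. So $\lambda_t$ has full support, and $\ln\bar R_t$ is bounded on uncorrupted rounds.

The vector $\lambda_t$ is determined before round $t$. Given the past, round $t$ is uncorrupted with probability $1-\zeta$, and in that case its image has law $\mu_{\lambda^*}$. By Lemma 3.3,

$$\mathbb E\sum_{t\in C}\ln\bar R_t\;\ge\;(1-\zeta)\,\frac pd\sum_{t=1}^T\mathbb E\,\mathrm{KL}(\mu_{\lambda^*}\,\|\,\mu_{\lambda_t}).$$

By Lemma A.3, the left side is at most $4\sqrt{mHT}+\zeta T$. Dividing by $(1-\zeta)Tp/d$ gives the theorem. ∎

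### A.3 Covered Canvas in One Dimension (Theorem 3.4)

**Candidates.** Draw $S_0=\lceil3m\ln(100m)\rceil$ images, and let $\mathcal C$ be the set of their substrings of length at most $s$. Then $|\mathcal C|\le S_0ds$.

A true object of length $\ell$ is drawn first and placed entirely on the canvas with probability at least

$$\frac1m\cdot\frac{d-\ell+1}{d+\ell-1}\ge\frac1{3m}.$$

There are at most $m$ true objects. So $\mathcal C$ contains all of them, except with probability $me^{-S_0/(3m)}\le0.01$. Assume that it does.

**Sources.** Let $\mathcal P$ be the set of weighted dictionaries $\lambda$ on $\mathcal C$ with $p(\lambda)\ge p_0$. The function $p(\cdot)$ is linear, so $\mathcal P$ is a simplex cut by one halfspace. Its vertices have at most two nonzero weights. There are $N\le|\mathcal C|^2$ of them, and they can be listed in polynomial time.

Make each vertex a source: draw an object from it, place the object at random, and clip it to the canvas. A mixture of these sources generates the same images as the corresponding point of $\mathcal P$.

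The dictionaries in $\mathcal P$ that use only true objects form a face of dimension at most $m-1$, and this face contains $\lambda^*$. By Carathéodory's theorem, $\lambda^*$ is a mixture of at most $m$ sources.

**Running Algorithm 2.** Use fresh images, with

$$H=\lceil1+2\ln(S_0ds)\rceil,\qquad T=\lceil(400d^2/\epsilon)^2mH\rceil.$$

Since $p\ge1/d$, Theorem 3.2 with $\zeta=0$ bounds the expected divergence by $4d^2\sqrt{mH/T}\le\epsilon/100$. By Markov's inequality, the divergence is at most $\epsilon$ with probability $0.99$. The output lies in $\mathcal P$, so it has the required support size and coverage.

**Runtime.** Every stamp is an interval, and $p(\lambda_t)\ge1/d$ in every round. Apply Theorem 4.1 with $\xi=1/(2NT)$. Round each coordinate up or down to a multiple of $\xi$, keeping the sum equal to one. This gives a valid $\hat\pi_t$. The common denominator of $\lambda_t$ then grows by a polynomial factor in each round, so all numbers have polynomial length. ∎

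### A.4 Any Number of Objects (Theorem 3.5)

Let $S_1$ be the number of images that Theorem 3.4 uses for divergence $\epsilon^2/2$. This number does not depend on $p_0$. Set

$$L=\lceil\ln(4d/\epsilon)\rceil,\qquad\beta_1=\min\Big\{\frac1{100\,dS_1},\;5^{-L}\Big\}.$$

Then $1/\beta_1=\mathrm{poly}(m,d,1/\epsilon)$.

Inspect the first pixel of $\lceil5/\beta_1\rceil$ images. If any of them is background, run Theorem 3.1 with $\beta_0=\beta_1/1000$. Otherwise, run Theorem 3.4 on fresh images with $p_0=L/k$, taking $p_0=0$ if $k=\infty$. Stop either branch if it exceeds its time bound or meets invalid input.

Call the first branch *valid* if $\beta\ge\beta_1/1000$, and the second *valid* if $\beta\le\beta_1$. If $\beta>\beta_1$, we choose the second with probability at most $e^{-5}$. If $\beta<\beta_1/1000$, we choose the first with probability at most $0.006$. So the chosen branch is valid with probability at least $0.99$.

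A valid first branch returns $\lambda^*$ with probability $0.99$.

Now consider a valid second branch. Since $p\le1/3$, we have $1-p\ge e^{-3p/2}$. Hence

$$e^{-3pk/2}\le\beta\le5^{-L}\le e^{-3L/2},$$

so $p\ge L/k=p_0$, as Theorem 3.4 requires.

By (1), the $S_1$ images can be coupled to equal independent images from $\mu_{\lambda^*}$, except with probability $S_1d\beta\le0.01$. By Theorem 3.4 and Pinsker's inequality, with probability at least $0.97$ the output satisfies

$$\mathrm{TV}(\mu_{\lambda^*},\mu_{\hat\lambda})\le\epsilon/2\qquad\text{and}\qquad p(\hat\lambda)\ge p_0.$$

If $k=\infty$, we are done. Otherwise both dictionaries have coverage at least $L/k$. By (1), each has its $k$-object law within $de^{-L}\le\epsilon/4$ of its infinite one. The triangle inequality gives $\mathrm{TV}(\mu_{\lambda^*,k},\mu_{\hat\lambda,k})\le\epsilon$. The total failure probability is below $1/10$. ∎

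## B Proofs for Inference Algorithms (Theorem 4.1)

Let $W=[n]$, and let $\omega(\sigma)=\sum_j\lambda_j\mathcal S_j(\sigma)$ be the probability of the stamp $\sigma$.

Fix any $U\subseteq W$. By an *interval of $U$* we mean a set of consecutive elements of $U$, possibly empty. Every stamp meets $U$ in such an interval. A stamp is *inside* an interval $I$ of $U$ if $\emptyset\ne A(\sigma)\cap U\subseteq I$. Let $\Lambda_I$ be the total probability of the stamps inside $I$.

Define $f_I(r)$ as the sum of $\omega(\sigma_1)\cdots\omega(\sigma_r)$ over all front-to-back sequences of $r$ stamps inside $I$ that cover $I$ and show $x_I$. Then $f_\emptyset(r)=\mathbf 1[r=0]$, and $f_I(0)=0$ for nonempty $I$. We write

$$(f*g)(r)=\sum_{i=0}^r\binom ri f(i)\,g(r-i)$$

for binomial convolution, which counts the interleavings of two sequences.

For a stamp $\sigma$, let $M(\sigma)$ be the set of pixels of $A(\sigma)\cap U$ at which $\sigma$ agrees with $x$. Removing a set $V\subseteq I$ cuts $I$ into $|V|+1$ possibly empty intervals $I_0,\dots,I_{|V|}$.

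**Lemma B.1.** *For nonempty $I$,*

$$f_I(r+1)=\Lambda_If_I(r)+\sum_{\sigma\text{ inside }I}\omega(\sigma)\sum_{\emptyset\ne V\subseteq M(\sigma)}\big(f_{I_0}*\cdots*f_{I_{|V|}}\big)(r).$$

*Proof.* Take a sequence counted by $f_I(r+1)$, and let $V$ be the set of pixels of $I$ left uncovered by its first $r$ stamps.

If $V$ is empty, those stamps form a sequence counted by $f_I(r)$, and the last stamp is any stamp inside $I$. This gives the first term.

Otherwise, the last stamp $\sigma$ must cover $V$ and agree with $x$ there, so $V\subseteq M(\sigma)$. Each earlier stamp avoids $V$ and meets $U$ in a nonempty interval, so it is inside exactly one $I_i$. The earlier stamps inside $I_i$ cover it and show $x_{I_i}$.

Conversely, any interleaving of such sequences, followed by $\sigma$, is counted by $f_I(r+1)$ and has uncovered set exactly $V$ before its last stamp. ∎

**Evaluating the recursion.** The sum over $V$ has exponentially many terms, but it can be computed from left to right. For $v\in M(\sigma)$ in increasing order, let

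$$g_v=f_{I\cap(-\infty,v)}+\sum_{v'\in M(\sigma),\;v'<v}g_{v'}*f_{I\cap(v',v)}.$$

By induction, $g_v$ is the sum, over sets $V$ with largest element $v$, of the convolution over the gaps to the left of $v$. The inner sum in Lemma B.1 therefore equals

$$\sum_{v\in M(\sigma)}\big(g_v*f_{I\cap(v,\infty)}\big)(r).$$

Only proper subintervals of $I$ appear here. So all values $f_I(r)$ with $r\le K$ can be computed in a number of operations polynomial in $d$, $K$ and the number of stamps. If $Q$ is a common denominator of the $\omega(\sigma)$, each value with argument $r$ is a multiple of $Q^{-r}$ in $[0,1]$. Hence the arithmetic can be done exactly in polynomial time.

**From likelihoods to the posterior.** Let $\omega_0$ be the probability that a stamp misses $U$, and let $z(i)=\omega_0^i$, with $z(0)=1$. The probability that $r$ independent stamps cover $U$ and show $x_U$ is

$$P_U(r)=(f_U*z)(r).$$

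Let $E_K$ be the event that the first $K$ stamps of the scene cover $W$. Conditioning on the first stamp,

$$Z_j:=\mathbb P[J_1=j,\ X_W=x,\ E_K]=\lambda_j\sum_\sigma\mathcal S_j(\sigma)\,P_{W\setminus A(\sigma)}(K-1),$$

where the sum is over stamps that agree with $x$ on $A(\sigma)\cap W$. This needs one run of the recursion for each stamp. We output the vector $(Z_j/\sum_iZ_i)_j$, or $\lambda$ if all the $Z_j$ are zero.

**Accuracy.** Let $\omega_{\min}$ be the least positive value of $\omega$, and take any integer

$$K\ge d+d\ln\!\big(d/(\xi\,\omega_{\min}^{\,d})\big).$$

The least such $K$ is polynomial in $d$, the input length and $\log(1/\xi)$.

If $x$ has probability zero, all the $Z_j$ vanish and the output is correct by definition. Otherwise, deleting the invisible stamps from an explanation of $x$ leaves an explanation with at most $d$ stamps. So $\sum_iZ_i>0$ and $\mathbb P[X_W=x]\ge\omega_{\min}^{\,d}$.

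Since $p(\lambda)\ge1/d$, the event $E_K$ fails with probability at most $de^{-K/d}$. Therefore

$$\mathbb P[E_K\text{ fails}\mid X_W=x]\le\frac{de^{-K/d}}{\omega_{\min}^{\,d}}\le\xi.$$

Our output is the posterior of $J_1$ conditioned additionally on $E_K$, so it is within $\xi$ of $\pi(\lambda,x)$ in every coordinate. ∎
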